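# A NEARLY SHARP LOWER BOUND FOR THE HEIGHT AT WHICH A TREE FORCES A LADDER: $T(k)$ IS WITHIN A FACTOR $k^{O(\log k)}$ OF $\max_{a+b=k+2}T_{\mathrm{CT}}(a,b)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(k)$ be the least height at which a tree of scale $2\delta$ in a $[0,1]$-valued function forces a non-uniform $(k,\delta)$-ladder. Conant and Terry bound it through an auxiliary threshold, $T(k)\le T_{\mathrm{CT}}(k,k+1)$. A recent paper proved $T(2)=2$ and $T(3)=3$, and found by computation that this route loses at least one level at $k=3$. We show that the relevant cells of $T_{\mathrm{CT}}$ lie on the antidiagonal: $T(k)\ge\max_{a+b=k+2}T_{\mathrm{CT}}(a,b)-1$, and this lower bound is sharp up to a factor $k^{O(\log k)}$, while both sides are exponential in $k$. Consequently the route through $T_{\mathrm{CT}}(k,k+1)$ loses a factor of at least $2^{k/100}$ for infinitely many $k$. The diagonal cells govern uniform ladders instead, provided the scale of the tree has a fixed small positive slack. Without slack, no height forces a uniform ladder of length $3$. Finally, an explicit example gives $T(4)\ge6$, so the pattern $T(k)=k$ ends at $k=3$.

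## 1. Introduction

### 1.1. Trees, ladders and two thresholds

We use the notation of [1]. Binary strings in $2^{<t}$ are *nodes* and those in $2^t$ are *leaves*. The *level* of a string is its length, $\sqsubseteq$ is the prefix relation, and $\sigma\wedge\eta$ is the longest common prefix. The *cone* $[\sigma]$ is the set of leaves extending $\sigma$. For a bit $e$ we write $\bar e=1-e$, and $\sigma e$ for $\sigma$ followed by $e$. Logarithms have base $2$.

Let $f\colon X\times Y\to[0,1]$. Following Conant and Terry [2], a *$(t,s)$-tree* consists of $x_\sigma\in X$ and $r_\sigma\in[0,1]$ for each node, and $y_\eta\in Y$ for each leaf, such that

$$f(x_\sigma,y_\eta)\le r_\sigma\ \text{ for }\eta\in[\sigma0],\qquad f(x_\sigma,y_\eta)\ge r_\sigma+s\ \text{ for }\eta\in[\sigma1].$$

A *$(k,\delta)$-ladder* consists of $x_i\in X$, $y_i\in Y$ and $r_i\in[0,1]$, for $1\le i\le k$, such that

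$$f(x_i,y_j)\le r_i\ \text{ for }j<i,\qquad f(x_i,y_j)\ge r_i+\delta\ \text{ for }j\ge i.$$

It is *uniform* if all the $r_i$ are equal.

The induction in [2, §3] looks inside a $(t,2\delta)$-tree for nodes $\sigma_1,\dots,\sigma_n$ and leaves $\eta_1,\dots,\eta_n$ forming one of two configurations of length $n$:

- **(I)** $f(x_{\sigma_j},y_{\eta_i})$ is $\ge r_{\sigma_j}+\delta$ for $i\le j$, and $\le r_{\sigma_j}$ for $i>j$.
- **(II)** $f(x_{\sigma_j},y_{\eta_i})$ is $<r_{\sigma_j}+\delta$ for $i\le j$, and $\ge r_{\sigma_j}+2\delta$ for $i>j$.

**Definition 1.** $T(k)$ is the least $t\ge1$ such that every function with a $(t,2\delta)$-tree has a $(k,\delta)$-ladder. $T_{\mathrm{CT}}(a,b)$ is the least $t\ge1$ such that every $(t,2\delta)$-tree contains (I) of length $a$ or (II) of length $b$. Both range over all $X$, $Y$, $f$ and $\delta>0$.

### 1.2. The comparison being sharpened, and its open questions

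Extending an argument of Hodges [3], Conant and Terry proved

$$T(k)\le T_{\mathrm{CT}}(k,k+1),\qquad T_{\mathrm{CT}}(a,b)\le2\binom{a+b-2}{a-1}-1.\tag{1}$$

The paper [1] established $T(k)\ge k$, with equality for $k\le3$. Its §7.3 reports the computation $T_{\mathrm{CT}}(3,4)\ge4$, so the first inequality in (1) can be strict. This leaves open whether the loss is a few levels or something larger, and whether $T_{\mathrm{CT}}$ says anything about $T$ from below. The same paper asks whether $T(4)=4$ and what happens for uniform ladders. It also conjectures that $T_{\mathrm{CT}}(a,b)=2^{\min(a,b)-1}$.

For relations, Terry [4] has since shown that height $O(k^6)$ suffices, and has announced $O(k\log^2k)$. For functions, the best published bounds we know of remain $k\le T(k)\le\binom{2k}{k}-1$.

### 1.3. Results

Put $M(k)=\max_{a+b=k+2}T_{\mathrm{CT}}(a,b)$. Our main result, Theorem 10, is that for an absolute constant $C$ and every $k\ge2$,

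$$M(k)-1\ \le\ T(k)\ \le\ k^{C\log k}\,M(k).$$

Both $\log T(k)$ and $\log M(k)$ have order $k$, and they differ by $O(\log^2k)$. The other results are as follows.

| Question | In [1] | Here |
|---|---|---|
| Loss in $T(k)\le T_{\mathrm{CT}}(k,k+1)$ | at least one level at $k=3$ | a factor $\ge2^{k/100}$ for infinitely many $k$ (Corollary 12) |
| $T_{\mathrm{CT}}(3,b)$, $b\ge3$ | conjectured to be $4$ | $\ge b-1$ (Proposition 11) |
| $T(4)$ | $\ge4$ | $\ge6$ (Theorem 14) |
| Uniform ladders, tree scale $2\delta$ | open | no height suffices for $k\ge3$ (Theorem 15) |
| Uniform ladders, tree scale $2\delta+\varepsilon$, $0<\varepsilon<\frac13$ | not treated | height $\Theta_\varepsilon(T_{\mathrm{CT}}(k,k))$ (Theorem 15) |

The lower bound comes from four-valued functions in which every ladder splits into a piece of shape (I) and a piece of shape (II). Most of the work goes into its sharpness, for which two such pieces must be glued together. Gluing needs control of the entries between them, and the tree constrains none of those entries.

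### 1.4. What is proved and what is not

Theorem 10 compares two thresholds and does not give the numerical growth rate of either. Its explicit consequences here are $2^{0.146k-O(1)}\le T(k)\le2^{k+O(\log^2k)}$. The exponential loss in (1) is proved for infinitely many $k$, not for all large $k$.

The proofs use no computer search and have not been machine-checked. From [2] we use only the binomial bound in (1) and, in Section 6, its Proposition 2.9.

## 2. Preliminaries

We first remove the real numbers from the problem.

**Definition 2.** A *colouring of height $t\ge0$* is a map $c\colon2^{<t}\times2^t\to\{0,1\}$ with $c(\sigma,\eta)=e$ whenever $\eta\in[\sigma e]$. The remaining pairs, those with $\eta\notin[\sigma]$, are *free*.

An *$e$-chain of length $n$* consists of nodes $\sigma_1,\dots,\sigma_n$ and leaves $\eta_1,\dots,\eta_{n+1}$ with

$$c(\sigma_j,\eta_i)=e\ \text{ for }i\le j,\qquad \eta_i\in[\sigma_j\bar e]\ \text{ for }i>j.$$

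A *staircase of length $k$* consists of leaves $y_1,\dots,y_k$ and nodes $x_2,\dots,x_k$, each node $x_i$ being assigned one of two types:

- *Type 1:* $y_j\in[x_i0]$ for $j<i$, and $c(x_i,y_j)=1$ for $j\ge i$.
- *Type 0:* $c(x_i,y_j)=0$ for $j<i$, and $y_j\in[x_i1]$ for $j\ge i$.

Chains and staircases can be shortened by truncation. Write $\ell_e(c)$ for the greatest length of an $e$-chain.

In an $e$-chain, the cones $[\sigma_j\bar e]$ and $[\sigma_{j+1}\bar e]$ both contain $\eta_{n+1}$, and only the first contains $\eta_{j+1}$. Hence $\sigma_j\bar e\sqsubseteq\sigma_{j+1}$. Putting $u_i=|\sigma_i\wedge\eta_i|$ and $v_i=|\sigma_i|$, we obtain

$$u_1\le v_1<u_2\le v_2<\dots<u_n\le v_n,\qquad |\sigma_j\wedge\eta_i|=u_i\ \text{ for }i<j.\tag{2}$$

In particular the pairs $(\sigma_j,\eta_i)$ with $i<j$ are free.

A *subtree of height $h$* is a map $\phi\colon2^{\le h}\to2^{\le t}$ that sends leaves to leaves and satisfies $\phi(\sigma)e\sqsubseteq\phi(\sigma e)$. It inherits a colouring, whose chains and staircases map to chains and staircases of $c$. For $a,b\ge1$ and $k\ge2$, define:

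- $H(a,b)$, the least height at which every colouring has $\ell_1\ge a$ or $\ell_0\ge b$;
- $S(k)=\max_{a+b=k}H(a,b)$;
- $L(k)$, the least height at which every colouring has a staircase of length $k$.

By passing to a subtree, each property persists at all greater heights. The next two lemmas and (1) show that these numbers are finite.

**Lemma 3 (Splitting and gluing).** *In any colouring:*

*(a) The nodes of type $e$ in a staircase are the nodes of an $e$-chain. Hence a staircase has length at most $\ell_0+\ell_1+1$.*

*(b) An $e$-chain of length $n$ gives a staircase of length $n+1$ with all nodes of type $e$.*

*(c) Take a $1$-chain of length $a$ and a $0$-chain of length $b$. Suppose that every node of the first has colour $1$ with every leaf of the second, and every node of the second has colour $0$ with every leaf of the first. Then there is a staircase of length $a+b+1$.*

*Proof.* (a) If the positions of type $0$ are $i_1<\dots<i_n$, take the nodes in that order with leaves $y_1,y_{i_1},\dots,y_{i_n}$. If the positions of type $1$ are $i_1>\dots>i_n$, take the nodes in that order with leaves $y_{i_1},\dots,y_{i_n},y_1$.

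(b) Read a $0$-chain forwards and a $1$-chain backwards.

(c) Mark the $0$-chain with primes. Take the leaves $\eta_{a+1},\dots,\eta_1,\eta'_2,\dots,\eta'_{b+1}$. Take the nodes $\sigma_a,\dots,\sigma_1$ with type $1$, followed by $\sigma'_1,\dots,\sigma'_b$ with type $0$. ∎

To a colouring $c$ of height $t$ we attach the function

$$f_c(\sigma,\eta)=\begin{cases}0&\eta\in[\sigma0],\\ 1&\eta\in[\sigma1],\\ \big(1+c(\sigma,\eta)\big)/3&\text{otherwise.}\end{cases}$$

It has a $(t,1)$-tree with all thresholds $0$.

**Lemma 4 (Translation).**

*(a) If $\delta>\frac13$, every $(k,\delta)$-ladder for $f_c$, with its first row omitted, is a staircase of $c$. Row $i$ has type $1$ if $r_i<\frac13$, and type $0$ otherwise.*

*(b) $T(k)=L(k)+1$ for $k\ge2$.*

*(c) $H(a,b)\le T_{\mathrm{CT}}(a+1,b+1)\le H(a,b)+2$. Hence $S(k)\le M(k)\le S(k)+2$.*

*Proof.* (a) If $r_i<\frac13$, the low entries of row $i$ equal $0$ and its high entries exceed $\frac13$. This is type $1$. If $r_i\ge\frac13$, the high entries exceed $\frac23$ and so equal $1$. The low entries are then at most $r_i\le1-\delta<\frac23$. This is type $0$.

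(b) Any $(t,2\delta)$-tree defines a colouring, in which $c(\sigma,\eta)=1$ exactly when $f(x_\sigma,y_\eta)\ge r_\sigma+\delta$. If $t=L(k)+1$, there is a staircase of length $k$ below the string $1$. Give each of its nodes $\sigma$ the threshold $r_\sigma$ in type $1$, and $r_\sigma+\delta$ in type $0$. These lie in $[0,1]$, because $r_\sigma+2\delta\le1$. With the root as first row, we have a $(k,\delta)$-ladder.

Conversely, let $c$ have height $L(k)-1$ and no staircase of length $k$. On the tree of height $L(k)$, define $f$ as follows. The root has value $0$ on $[0]$ and $1$ on $[1]$. Each half carries a copy of $f_c$. A node of one half has value $0$ on the leaves of the other. This is an $(L(k),1)$-tree.

Suppose that $f$ has a $(k,\delta)$-ladder with $\delta>\frac13$. Its first row is positive on all its leaves, so those leaves lie in one half. Each later row is non-constant on them, so it belongs to that half too. This contradicts (a). Taking $\delta=\frac12$ gives $T(k)>L(k)$.

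(c) For $f_c$ with $\delta=\frac12$, deleting the last node of (I) leaves a $1$-chain, and deleting the last node of (II) leaves a $0$-chain. This gives the first inequality.

For the second, take a tree of height $H(a,b)+2$ with the colouring from (b). Below the string $10$ there is a $1$-chain of length $a$ or a $0$-chain of length $b$. Append the root as last node in the first case, and the node $1$ in the second. The result is (I) of length $a+1$ or (II) of length $b+1$.

The statement about $M(k)$ follows, since $T_{\mathrm{CT}}$ equals $1$ when either argument is $1$. ∎

**Remark 5.** The example in (b) works for every $\delta>\frac13$. So $T(k)$ is unchanged if the tree scale $2\delta$ is replaced by $\alpha\delta$, for any $2\le\alpha<3$.

## 3. Two tools

The first tool finds subtrees. It is a form of the Sauer–Shelah lemma for trees; compare [7].

**Lemma 6 (Density).** *Let $V$ be a set of nodes and let $Y\subseteq[\tau]$. Suppose that every leaf of $Y$ has at least $w$ ancestors in $V$ extending $\tau$. If no subtree of height $h$ has its nodes in $V$ and its leaves in $Y$, then*

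$$|Y|/|[\tau]|\le2^h(3/4)^w.$$

*Proof.* We may assume that $w$ is a nonnegative integer, and we induct on $t-|\tau|$. If $h=0$ then $Y$ is empty. If $w=0$ the bound is trivial. Let $h,w\ge1$.

If $\tau$ is a leaf, then $Y$ is empty. If $\tau$ is a node outside $V$, average the bounds for its two children. If $\tau\in V$, then below one child there is no such subtree of height $h-1$. The density is therefore at most $\frac12(2^h+2^{h-1})(3/4)^{w-1}=2^h(3/4)^w$. ∎

The second tool says that, in the absence of long chains, many free entries of a prescribed colour can be predicted from a small sample of other entries. Fix $k\ge2$ and $h\ge1$, and put

$$K=16k,\quad \rho=\frac1{512K^2},\quad\theta=\frac{\rho^2}{K},\quad\xi=\frac{\rho\theta}4,\quad m=\frac{(64K)^2}{\xi},\quad W=\frac{10(h+2Km)}{\rho}.$$

Then $m$ and $W$ are integers. The height $t_0=K(1+mW)$ is $O(k^{22}h)$, so $t_0\le k^{C_0}h$ for an absolute integer $C_0$.

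Let $c$ have height $t_0$. Divide the levels $0,\dots,t_0-1$ into $K$ consecutive *windows*. Window $i$ consists of one level $d_i$, followed by $m$ *bands* of $W$ levels each. Number all the bands in increasing order. Let $J_i$ be the set of bands in window $i$, and put $J_{\ge i}=J_i\cup\dots\cup J_K$.

A *sample* $\lambda$ selects one level $\lambda_s$ in each band $s$. Given $\lambda$ and a leaf $\eta$, let $\sigma_s$ be the ancestor of $\eta$ at level $\lambda_s$. Let $B_i(\eta)$ be the cone of leaves $\zeta$ with $|\eta\wedge\zeta|=d_i$. For $\zeta\in B_i(\eta)$ and $s\in J_{\ge i}$, define the *cell*

$$D_s(\lambda,\eta,\zeta)=\{\zeta'\in B_i(\eta):\ c(\sigma_r,\zeta')=c(\sigma_r,\zeta)\text{ for all }r\in J_{\ge i}\text{ with }r<s\}.$$

A node is *$e$-sure* for a nonempty set of leaves if it has colour $e$ with more than a fraction $1-\xi$ of them. Let $N_e(\lambda,\eta,\zeta)$ count the bands $s\in J_{\ge i}$ for which $\sigma_s$ is $e$-sure for $D_s(\lambda,\eta,\zeta)$.

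**Lemma 7 (Prediction).** *Suppose that $\ell_{\bar e}(c)\le k$. Choose $i$, $\lambda$ and $\eta$ independently and uniformly, and then $\zeta$ uniformly in $B_i(\eta)$. Then*

$$\Pr\big(N_e(\lambda,\eta,\zeta)<m/8\big)\le1/4.$$

*Proof.* Put $A_j=\{s\in J_j:\sigma_se\sqsubseteq\eta\}$. Its size is binomial with parameters $m$ and $\frac12$. By Chebyshev's inequality, outside an event of probability at most $4K/m$ we have $|A_j|\ge m/4$ for all $j$. Fix $\lambda$ and $\eta$ with this property.

Choose $s_j\in A_j$ uniformly and independently for $1\le j\le K$. Say that $i$ *succeeds* if some leaf $\zeta_i\in B_i(\eta)$ has colour $\bar e$ with $\sigma_{s_j}$ for every $j\ge i$. For $j<i$ we have $B_i(\eta)\subseteq[\sigma_{s_j}e]$. So the nodes $\sigma_{s_i}$ and leaves $\zeta_i$ of the successful indices, with $\eta$ as last leaf, form an $\bar e$-chain. Hence

$$\sum_{i=1}^K\Pr(i\text{ succeeds})\le k.\tag{3}$$

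Now fix $i$, and let $\zeta$ be uniform in $B_i(\eta)$. For $s\in J_{\ge i}$, let $q_s$ be the fraction of $D_s$ having colour $\bar e$ with $\sigma_s$. Define

$$I_s=\mathbf 1[q_s\ge\xi],\qquad X_s=\begin{cases}\mathbf 1[c(\sigma_s,\zeta)=\bar e]/q_s&\text{if }I_s=1,\\0&\text{otherwise.}\end{cases}$$

Thus $I_s=0$ exactly when $\sigma_s$ is $e$-sure for $D_s$. The cell $D_s$ determines $I_r$ for $r\le s$ and $X_r$ for $r<s$. Moreover

$$\mathbb E[X_s\mid D_s]=I_s,\qquad \mathbb E[X_s^2\mid D_s]\le1/\xi.\tag{4}$$

For fixed $s_i<\dots<s_K$, repeated use of (4) gives $\mathbb E_\zeta\prod_{j\ge i}X_{s_j}\le1$. This product vanishes identically unless $i$ succeeds. Write $\bar X_j$ and $\bar I_j$ for the averages of $X_s$ and $I_s$ over $s\in A_j$. Averaging over the choice of the $s_j$ gives

$$\Pr(i\text{ succeeds})\ \ge\ \mathbb E_\zeta\prod_{j\ge i}\bar X_j.\tag{5}$$

Nonnegative numbers satisfy $\prod z_j\ge1-\sum\max(0,1-z_j)$. Also $\sum_{j\ge i}(1-\bar I_j)\le4N_e/m$. Therefore, for every $\zeta$,

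$$\prod_{j\ge i}\bar X_j\ \ge\ \tfrac12\mathbf 1[N_e<m/8]-\sum_{j\ge i}|\bar X_j-\bar I_j|.$$

By (4), the variables $X_s-I_s$ are orthogonal and have second moments at most $1/\xi$. So $\mathbb E_\zeta|\bar X_j-\bar I_j|\le2/\sqrt{\xi m}=1/(32K)$. With (5), this yields

$$\Pr\nolimits_\zeta(N_e<m/8)\le2\Pr(i\text{ succeeds})+\tfrac1{16}.$$

Average over $i$ using (3), and restore the excluded event. The total is at most $2k/K+\frac1{16}+4K/m\le\frac14$. ∎

## 4. The upper bound: gluing chains of opposite colours

**Proposition 8.** *Let $k\ge2$ and $h\ge1$. A colouring of height at least $k^{C_0}h$ with no staircase of length $k$ has subtrees $P$ and $Q$ of height $h$ such that*

$$\ell_1(P)+\ell_0(Q)\le k-2.$$

*Proof.* Pass to a subtree of height $t_0$ and use the notation of Section 3. By Lemma 3(b), $\ell_0$ and $\ell_1$ are at most $k-2$, so Lemma 7 applies to both colours.

*Step 1: predicting in both directions.* Choose $i$ uniformly, and then $(\eta^0,\eta^1)$ uniformly among the pairs of leaves with $|\eta^0\wedge\eta^1|=d_i$. Independently choose uniform samples $\lambda^0,\lambda^1$ and uniform bands $s^0,s^1\in J_{\ge i}$. For $e\in\{0,1\}$, let $\sigma^e$ be the ancestor of $\eta^e$ at level $\lambda^e_{s^e}$, and put

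$$D^{\bar e}=D_{s^e}(\lambda^e,\eta^e,\eta^{\bar e}).$$

Thus $\eta^0\in D^0$ and $\eta^1\in D^1$. Let $G_e$ be the event that $\sigma^e$ is $e$-sure for $D^{\bar e}$.

By Lemma 7, with probability at least $\frac12$ both numbers $N_e(\lambda^e,\eta^e,\eta^{\bar e})$ are at least $m/8$. Since $|J_{\ge i}|\le Km$,

$$\Pr(G_0\cap G_1)\ge\tfrac12(8K)^{-2}=4\rho.\tag{6}$$

Given $i,\lambda^e,\eta^e,s^e$ and $D^{\bar e}$, the leaf $\eta^{\bar e}$ is uniform in $D^{\bar e}$. Hence

$$\Pr\big(G_e\text{ and }c(\sigma^e,\eta^{\bar e})\ne e\big)\le\xi.\tag{7}$$

*Step 2: making the two sides independent.* Let $\tau^e$ be the ancestor of $\eta^e$ at the first level of band $s^e$. Condition on $i,s^0,s^1,\tau^0,\tau^1$, and on the levels $\lambda^e_r$ with $r<s^e$, for both $e$. The variables $\eta^0,\eta^1,\lambda^0_{s^0},\lambda^1_{s^1}$ are now independent, and each is uniform in its cone $[\tau^e]$ or its band.

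The nodes that define $D^e$ are ancestors of $\tau^{\bar e}$, and they have now been fixed. So $D^e$ is a function of $\eta^e$ alone, with at most $2^{Km}$ values.

Condition further on $D^0$ and $D^1$, and call all the conditioned data $Z$. Given $Z$:

- the pairs $(\eta^0,\sigma^0)$ and $(\eta^1,\sigma^1)$ are independent;
- $\eta^e$ is uniform in $Y_e=D^e\cap[\tau^e]$;
- $\sigma^e$ is uniform among the $W$ ancestors of $\eta^e$ in band $s^e$.

Let $\nu_e$ and $\mu_e$ be the conditional laws of $\eta^e$ and $\sigma^e$. Let $V_e$ be the set of nodes in band $s^e$ that extend $\tau^e$ and are $e$-sure for $D^{\bar e}$. Call $(\sigma,\eta)\in V_e\times Y_{\bar e}$ a *conflict* if $c(\sigma,\eta)\ne e$. We claim that $Z$ can be chosen so that, for both $e$,

$$\mu_e(V_e)\ge\rho,\qquad(\mu_e\times\nu_{\bar e})(\text{conflicts})\le\theta,\qquad|Y_e|\ge\rho\,2^{-Km}\,|[\tau^e]|.\tag{8}$$

By (6), the product $\mu_0(V_0)\mu_1(V_1)$ has mean at least $4\rho$. So it is at least $\rho$ with probability at least $3\rho$, and then the first condition holds for both $e$. For each $e$, the second condition fails with probability at most $\xi/\theta=\rho/4$, by (7) and Markov's inequality. For each $e$, the third fails with probability at most $\rho$, because there are at most $2^{Km}$ cells. Since $3\rho>\rho/2+2\rho$, the claim follows. Fix such a $Z$.

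*Step 3: each side survives small deletions.* Delete from $V_e$ a set of $\mu_e$-measure at most $\rho/4$, and from $Y_e$ a set of $\nu_e$-measure at most $\rho/4$. We show that the remaining nodes and leaves contain a subtree of height $h$.

With probability at least $\rho/2$, the node $\sigma^e$ is a remaining node of $V_e$ and $\eta^e$ is a remaining leaf. So at least a fraction $\rho/4$ of $Y_e$ consists of remaining leaves with at least $\rho W/4$ remaining ancestors. By (8), these leaves have density at least

$$\tfrac14\rho^2\,2^{-Km}\ \ge\ 2^{-2Km}\ >\ 2^h(3/4)^{\rho W/4}$$

in $[\tau^e]$. The last inequality uses $\rho W/4=\frac52(h+2Km)$ and $(3/4)^{5/2}<\frac12$. Lemma 6 gives the subtree.

*Step 4: gluing.* Delete each node of $V_1$ whose conflicting leaves have $\nu_0$-measure above $4\theta/\rho$. Delete each leaf of $Y_1$ whose conflicting nodes have $\mu_0$-measure above $4\theta/\rho$. By (8), each deletion removes measure at most $\rho/4$. Step 3 gives a subtree $P$ of height $h$ in what remains. Fix a longest $1$-chain in $P$. It has at most $k$ nodes and at most $k$ leaves.

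Now delete from $V_0$ and $Y_0$ everything in conflict with a member of this chain. Each deletion removes measure at most $4k\theta/\rho=\rho/4$. Step 3 gives a subtree $Q$ of height $h$ in what remains.

The fixed chain and a longest $0$-chain in $Q$ satisfy the hypothesis of Lemma 3(c). They give a staircase of length $\ell_1(P)+\ell_0(Q)+1$, and this length is at most $k-1$. ∎

The two chain lengths in Proposition 8 belong to different subtrees. Iteration brings them into the same one.

**Theorem 9.** *For every $k\ge2$, $\ L(k)\le k^{C_0\lceil\log k\rceil}S(k)$.*

*Proof.* Put $n=\lceil\log k\rceil$, and suppose that $c$ has height $k^{C_0n}S(k)$ and no staircase of length $k$. Define the *excess* of a colouring by $\Delta=\ell_0+\ell_1-(k-2)$. Lemma 3(b) gives $\Delta(c)\le k-2$.

The subtrees supplied by Proposition 8 satisfy

$$\Delta(P)+\Delta(Q)=\big(\ell_1(P)+\ell_0(Q)-k+2\big)+\big(\ell_0(P)+\ell_1(Q)-k+2\big)\le0+\Delta(c).$$

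So at the cost of dividing the height by $k^{C_0}$, we can pass to a subtree of excess at most $\Delta(c)/2$. After $n$ such steps we have a colouring of height $S(k)$ whose excess is less than $1$. That is, $\ell_0+\ell_1\le k-2$.

Put $a=\ell_1+1$ and $b=k-a$, so that $b>\ell_0$. This colouring shows that $H(a,b)>S(k)$, contrary to the definition of $S(k)$. ∎

## 5. The lower bounds, and their sharpness

**Theorem 10.** *There is an absolute constant $C$ such that, for every $k\ge2$,*

$$M(k)-1\ \le\ S(k)+1\ \le\ T(k)\ \le\ k^{C\log k}S(k)\ \le\ k^{C\log k}M(k).$$

*Proof.* Let $a+b=k$. Some colouring of height $H(a,b)-1$ has $\ell_1\le a-1$ and $\ell_0\le b-1$. By Lemma 3(a), it has no staircase of length $k$. Hence $L(k)\ge S(k)$. Combine this with Theorem 9 and Lemma 4(b),(c). ∎

Inserting the binomial bound in (1) gives $T(k)\le2^{k+O(\log^2k)}$. In the other direction, we now construct colourings. Put $\kappa=1-1/\sqrt2=0.2928\ldots$.

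**Proposition 11.**

*(a) $H(a,a)>2^{\kappa a}$ for $a\ge5$. Hence $T(k)>2^{\kappa\lfloor k/2\rfloor}$ for $k\ge10$.*

*(b) $T_{\mathrm{CT}}(3,b)\ge b-1$ for $b\ge2$. Hence Conjecture 20 of [1] fails at the cell $(3,6)$.*

*Proof.* (a) Let $t=\lfloor2^{\kappa a}\rfloor$, and choose independent fair bits $\chi(u,v)$ for $0\le u<v<t$. Give each free pair the colour

$$c(\sigma,\eta)=\chi(|\sigma\wedge\eta|,|\sigma|).\tag{9}$$

By (2), an $e$-chain of length $a$ yields increasing sequences $(u_i)$ and $(v_j)$ with $\chi(u_i,v_j)=e$ for all $i<j$.

Let $n=\lceil a/\sqrt2\rceil$, so that $4\le n\le a$. Keep only the first $n$ of the $u_i$ and the last $n$ of the $v_j$. The number of pairs $i<j$ kept is $N=n^2-\binom{2n-a+1}2$, and

$$\frac N{2n}=a-\frac n2-\frac{a^2}{4n}-\frac{2n-a}{4n}\ \ge\ \kappa a-\frac34.$$

Since $\binom tn\le(t/2)^n$ for $n\ge4$, the probability that a chain of length $a$ exists in either colour is at most

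$$2\binom tn^22^{-N}\le2^{1-n/2}<1.$$

So $H(a,a)>t$. The bound on $T(k)$ follows from Theorem 10.

(b) Give every free pair the colour $0$. By (2), there is no $1$-chain of length $2$, and no chain is longer than the height. Thus $H(2,b-1)\ge b-1$, and Lemma 4(c) applies. ∎

**Corollary 12.** *Let*

$$g=\limsup_{k\to\infty}\frac{\log T(k)}k,\qquad g_{\mathrm{CT}}=\limsup_{k\to\infty}\frac{\log T_{\mathrm{CT}}(k,k+1)}k.$$

*Then $\kappa\le g_{\mathrm{CT}}\le2$ and $\frac12g_{\mathrm{CT}}\le g\le\frac{24}{25}g_{\mathrm{CT}}$. Moreover, for infinitely many $k$,*

$$T_{\mathrm{CT}}(k,k+1)\ \ge\ H(k-1,k-1)\ \ge\ 2^{k/100}\,T(k).$$

*Proof.* By Lemma 4(c) and monotonicity, $g_{\mathrm{CT}}=\limsup\frac1k\log H(k,k)$. This lies in $[\kappa,2]$ by Proposition 11 and (1). Theorem 10 gives $T(2a)>H(a,a)$, so $g\ge\frac12g_{\mathrm{CT}}$.

Now let $a+b=k$. If $\min(a,b)\ge k/25$, then

$$H(a,b)\le H\big(\lfloor24k/25\rfloor,\lfloor24k/25\rfloor\big)\le2^{(24g_{\mathrm{CT}}/25+o(1))k}.$$

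Otherwise (1) gives $H(a,b)\le2\binom ka\le2\cdot2^{k/4}$, because the binary entropy of $\frac1{25}$ is less than $\frac14$. As $\frac14<\frac{24}{25}\kappa$, the upper bound of Theorem 10 gives $g\le\frac{24}{25}g_{\mathrm{CT}}$.

Finally, $g_{\mathrm{CT}}-g\ge\kappa/25>1/100$, which gives the last assertion. ∎

So even an exact evaluation of $T_{\mathrm{CT}}(k,k+1)$, used through (1), would give the wrong exponential rate for $T$.

**Remark 13.** Let $\mathrm{br}(s)$ be the least $n$ such that every two-colouring of $K_{n,n}$ contains a monochromatic $K_{s,s}$. Take $\chi$ in (9) from an extremal two-colouring. A chain of length $2s$ would make $\{u_1,\dots,u_s\}\times\{v_{s+1},\dots,v_{2s}\}$ monochromatic. Hence $T(4s)>H(2s,2s)\ge\mathrm{br}(s)$. Proving $g<\frac14$ would therefore improve exponentially on the best upper bound we know for $\mathrm{br}(s)$, which has the form $2^{s-o(s)}$ [9].

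The pattern $T(k)=k$ already fails at the first value left open in [1].

**Theorem 14.** $T(4)\ge6$.

*Proof.* By Lemma 4(b), it suffices to give a colouring of height $4$ with no staircase of length $4$. Colour the free pairs by

$$c(\sigma,\eta)=\begin{cases}1&|\sigma\wedge\eta|=0,\\0&|\sigma\wedge\eta|=1,\\\text{the last bit of }\sigma&|\sigma\wedge\eta|=2.\end{cases}$$

We use one property of this colouring:

$$\text{if }\pi\bar e\sqsubseteq\sigma,\ \ \eta\notin[\pi\bar e]\ \text{ and }\ c(\sigma,\eta)=e,\ \text{ then }\ |\sigma\wedge\eta|=1-e.\tag{10}$$

Indeed, such a pair is free. If $|\sigma\wedge\eta|=2$, then $|\pi|=2$ and $\sigma=\pi\bar e$, so the colour would be $\bar e$. The other two levels give (10).

In an $e$-chain of length $3$, property (10) would give $u_1=u_2$, contrary to (2). So a staircase of length $4$ must use both types.

A node $x_i$ of type $0$ cannot precede a node $x_j$ of type $1$. Otherwise the cones $[x_i1]$ and $[x_j0]$ would share $y_i$, with $y_4$ only in the first and $y_1$ only in the second, whereas intersecting cones are nested. Two cases remain for the types of $x_2,x_3,x_4$.

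*Case A: types $1,1,0$.* Here $x_30\sqsubseteq x_2$. By (10), $y_3$ and $y_4$ lie in the half of the tree opposite to $x_2$, and so opposite to $y_1$. The node $x_4$ is an ancestor of $y_4$ and gives $y_3,y_4$ different colours, so it is not the root. Hence $|x_4\wedge y_1|=0$ and $c(x_4,y_1)=1$. But type $0$ requires this colour to be $0$.

*Case B: types $1,0,0$.* Here $x_31\sqsubseteq x_4$. By (10), $y_1$ and $y_2$ both branch from $x_4$, and so from $y_4$, at level $1$. They therefore share a prefix $\pi$ of length $2$. The node $x_2$ is an ancestor of $y_1$ and gives $y_1,y_2$ different colours, so $\pi\sqsubseteq x_2$. Hence $|x_2\wedge y_4|=1$ and $c(x_2,y_4)=0$. But type $1$ requires this colour to be $1$. ∎

## 6. The uniform version

For $\varepsilon\ge0$, let $U_\varepsilon(k)$ be the least $t$ such that, for all $f$ and $\delta>0$, a $(t,2\delta+\varepsilon)$-tree forces a uniform $(k,\delta)$-ladder. Put $U_\varepsilon(k)=\infty$ if there is no such $t$. The upper bound in (b) below is the argument of [2, Corollary 1.12].

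**Theorem 15.**

*(a) $U_0(k)=\infty$ for every $k\ge3$.*

*(b) For $0<\varepsilon<\frac13$ and $k\ge2$,*

$$H(k-1,k-1)\le U_\varepsilon(k)\le\lceil1/\varepsilon\rceil\,H(k-1,k-1)+1.$$

*Hence, for such $\varepsilon$, we have $U_\varepsilon(k)=\Theta_\varepsilon(T_{\mathrm{CT}}(k,k))$, and $U_\varepsilon(k)\ge2^{k/100}T(k)$ for infinitely many $k$.*

*Proof.* (a) Fix any $t$ and let $\delta=\frac14$. Choose $r_\sigma\in[0,\delta)$ increasing from left to right: $r_\pi<r_\sigma$ if $\sigma0\sqsubseteq\pi$, and $r_\pi>r_\sigma$ if $\sigma1\sqsubseteq\pi$. Let $f(\sigma,\cdot)$ equal $r_\sigma$ on $[\sigma0]$, $r_\sigma+2\delta$ on $[\sigma1]$, and $r_\sigma+\delta$ elsewhere. This is a $(t,2\delta)$-tree.

Suppose that there is a uniform $(3,\delta)$-ladder with threshold $r$. Each of $\sigma=x_2,x_3$ has a low entry and a high entry, so $r_\sigma\le r\le r_\sigma+\delta$.

If $r<\delta$, the low entries of these two rows are exactly their left cones. So $[x_20]$ contains $y_1$ but not $y_2$, while $[x_30]$ contains $y_1,y_2$ but not $y_3$. Thus $x_30\sqsubseteq x_2$ and $y_3\notin[x_2]$. The high entry $f(x_2,y_3)=r_{x_2}+\delta$ then gives $r\le r_{x_2}<r_{x_3}\le r$, a contradiction.

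If $r\ge\delta$, the high entries of the two rows are exactly their right cones. In the same way, $x_21\sqsubseteq x_3$ and $y_1\notin[x_3]$. The low entry $f(x_3,y_1)=r_{x_3}+\delta$ gives $r\ge r_{x_3}+\delta>r_{x_2}+\delta\ge r$, again a contradiction.

(b) Let $\delta=(1-\varepsilon)/2$, so that $\delta>\frac13$ and the tree of $f_c$ has scale $2\delta+\varepsilon$. By Lemma 4(a), a uniform $(k,\delta)$-ladder for $f_c$ gives a staircase with all nodes of one type. By Lemma 3(a), it gives a chain of length $k-1$. This proves the lower bound.

Proposition 2.9 of [2] states that a $(\lceil1/\varepsilon\rceil(t-1)+1,\,s+\varepsilon)$-tree yields a $(t,s)$-tree whose thresholds all equal one value $r$. Apply it with $s=2\delta$ and $t=H(k-1,k-1)+1$. Below the string $1$ there is a chain of length $k-1$. As in the proof of Lemma 4(b), it supplies rows $2,\dots,k$ of a ladder, with common threshold $r$ or $r+\delta$. The root serves as first row with either threshold.

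The last assertions follow from Lemma 4(c) and Corollary 12. ∎

## 7. What is open

We do not know the value of $g$, or whether $T(4)=6$. If $S(k)$ is attained at $a=\lfloor k/2\rfloor$ up to a factor $2^{o(k)}$, then Theorem 10 gives $g=\frac12g_{\mathrm{CT}}$; we have not proved this. We also do not know whether the factor $k^{O(\log k)}$ can be made polynomial. Proposition 11(b) refutes Conjecture 20 of [1] away from the diagonal, and does not decide whether $T_{\mathrm{CT}}(k,k+1)\le2^{k-1}$.

## Acknowledgement of provenance

The real-valued definitions used here, the configurations (I) and (II), and the bounds (1) come from Conant and Terry [2]. The function $f_c$ and the example in Theorem 15(a) are variations on their Proposition 3.4. The question of comparing $T$ with $T_{\mathrm{CT}}$ comes from [1].

The closest earlier gluing argument we know is Terry's [4, Lemma 4.3], for relations. There a row that is constant on the other half can be used whichever value it takes. Here the two values must be prescribed, which is the purpose of Lemma 7 and Proposition 8.

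Conditioning on sampled coordinates is a familiar device; see for instance [8]. Proposition 11(a) combines Erdős's random colouring [5] with colouring by the level of a branching point, as in the stepping-up construction [6].
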